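\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
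\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bs}{\boldsymbol{\varsigma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\AMP}{\mathrm{AMP}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mmse}{mmse}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}

\title{Integer random matrices have no hard phase\\ in noiseless recovery of generic sparse signals}
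\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a generic $k$-sparse vector in $\R^N$ can be recovered in polynomial time from $(1+\eps)k$ noiseless linear or nonlinear measurements, for every fixed $\eps>0$ and $k/\log N\to\infty$, when the measurement matrix is a multiple of a random integer matrix. The entries need only be independent and centered, with equal variances and bounded kurtosis. Random signs are the basic example. The nonzero signal coordinates are independent samples from a bounded density with finite variance. Each measurement passes through a known link, which may be any efficiently computable, nonconstant, real-analytic function with finite or infinite limits at infinity. The constant one is optimal, and for the identity link $k+1$ measurements suffice. In particular, real sparse phase retrieval with such matrices needs $(1+\eps)k$ measurements, where earlier efficient methods for independent-entry matrices need about $k^2$ when $k\ll\sqrt N$. It also follows that approximate message passing is not optimal among polynomial-time algorithms for Bernoulli--Gaussian compressed sensing with random signs, although its state evolution is the Gaussian one. For bounded entries, the support is recoverable from $O(k)$ measurements even if the decoder sees only a weakly correlated copy of the matrix. The proof combines lattice reduction, a quantitative form of Pexider's functional equation, and a rigidity theorem for random column spaces. The method uses $O(k^2(b+\log k))$ bits of each measurement for $b$-bit entries. It therefore tolerates only exponentially small measurement noise, and it does not apply to exactly Gaussian matrices.
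\end{abstract}

\section{Introduction}\label{sec:intro}

In the generalized linear observation model
\begin{equation}\label{eq:model}
\by=\varphi(\bA\bx_0)+\bw,
\end{equation}
a signal $\bx_0\in\R^N$ with $k$ nonzero coordinates is measured by a matrix $\bA\in\R^{n\times N}$ and a coordinatewise link $\varphi$. The identity link gives compressed sensing, and $\varphi(z)=z^2$ gives sparse phase retrieval. Without noise, about $k$ measurements determine a signal whose nonzero coordinates have a density. Approximate message passing (AMP) \cite{DMM09,BM11} needs more. The range between the two thresholds is called the hard phase. Noiseless recovery of a Bernoulli--Gaussian signal is its standard example \cite{KMSSZ12,BKMMZ19}, and the AMP threshold is commonly read as a prediction for all efficient algorithms. This reading is supported by the optimality of AMP among first-order methods \cite{CMW20}.

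Universality theorems carry the AMP threshold from Gaussian matrices to other ensembles \cite{BLM15,CL21,WZF}. Dwivedi and Kim \cite{DK26} do so for independent, standardized entries with uniformly integrable fourth powers. Such theorems show that AMP cannot exploit the entry law. They leave open whether another efficient algorithm can, and hence whether the AMP threshold describes the difficulty of the problem throughout the universality class.

This paper shows that it does not. Suppose that the independent entries have bounded kurtosis and lie on a grid, that the nonzero signal coordinates have a bounded density and finite variance, and that the noise is exponentially small. Our main result, Theorem~\ref{thm:main}, recovers the signal in polynomial time whenever $n/k$ tends to a limit greater than one and $k/\log N\to\infty$. It applies to every efficiently computable, nonconstant, analytic link with limits at infinity. No algorithm succeeds with $n<k$. For the identity link, Theorem~\ref{thm:linear} lowers the requirement to $n=k+1$. Together with \cite{DK26}, this shows that AMP can need an arbitrarily large multiple of the measurements that suffice in polynomial time (Corollary~\ref{cor:amp}).

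Earlier efficient methods for independent-entry matrices and such signals use order $k\log(N/k)$ linear measurements \cite{DMM09,BLM15}. For sparse phase retrieval with $k\ll\sqrt N$, they use about $k^2$ measurements, up to logarithms \cite{LV13,CLM16}. Reductions and low-degree bounds support this quadratic barrier for Gaussian matrices \cite{BB20,AV23}. Links with a larger generative exponent are predicted to be harder still \cite{DPLB24}. Linear sample sizes are available when the matrix can be designed, through spatial coupling \cite{KMSSZ12,DJM13} or sparse-graph codes \cite{PYLR17}. Our matrices have no designed structure.

The closest earlier results also use lattice reduction. Gamarnik and Zadik \cite{GZ18} and Gamarnik, K{\i}z{\i}lda\u{g}, and Zadik \cite{GKZ21} solve regression and phase retrieval from very few measurements. They require signal coordinates that are rational with a bounded denominator or belong to a known finite set. Andoni, Hsu, Shi, and Sun \cite{AHSS17} and Song, Zadik, and Bruna \cite{SZB21} solve noiseless real phase retrieval from $N+1$ Gaussian measurements, with no gain from sparsity. Related results concern clustering \cite{ZSWB22}. In these works the short lattice vector encodes a discrete unknown. Here the amplitudes are continuous, and the discreteness of the matrix is used instead. We are not aware of an earlier polynomial-time algorithm that reaches the information-theoretic threshold for sparse signals with continuous amplitudes and a random sign matrix.

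The proof starts from a simple observation. The nonzero amplitudes are linearly independent over the rationals. Hence every integer relation among linear measurements is a relation among the rows of the matrix restricted to the support. One measurement vector therefore reveals the whole column space of the support. Computing this space is the orthogonal-lattice step of Nguyen and Stern \cite{NS99}, transferred from modular to real data. Testing columns against it is the MUSIC principle for multiple measurement vectors \cite{FB96}.

Nonlinear links require two further steps. First, each observation has several preimages. We show that integer relations single out the true one, up to a reflection symmetry of the link. The argument is a quantitative version of the differencing behind the Kac--Bernstein and Darmois--Skitovich theorems \cite{KLR73}; the former is used in \cite{DK26} to characterize Gaussian conditioning. Second, a reflection leaves one unknown sign in each row. As in blind calibration \cite{BN07}, we treat the signs as unknowns in a linear system. We prove that a bounded number of support columns determines them on almost all rows, so these columns can be found by enumeration.

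Section~\ref{sec:setting} states the assumptions and results. Section~\ref{sec:relations} extracts the column space from the measurements and proves Theorem~\ref{thm:linear}. Sections~\ref{sec:rigidity} and~\ref{sec:assembly} complete the proof of Theorem~\ref{thm:main}. Section~\ref{sec:amp} gives the comparison with AMP. Section~\ref{sec:corrupted} treats a corrupted matrix, and Section~\ref{sec:scope} discusses examples and limitations.

\section{Setup and Main Results}\label{sec:setting}

\subsection{Notation}

Write $[n]=\{1,\dots,n\}$. The symbols $\norm{\cdot}$ and $\norm{\cdot}_p$ stand for the Euclidean or operator norm and the $\ell^p$ norm. The transpose of $\bM$ is $\bM^*$, its column space is $\col(\bM)$, and $\bM_{I,T}$ is its submatrix with rows $I$ and columns $T$. The all-ones vector is $\one$, and $\odot$ is the coordinatewise product. For a subspace $V\subset\R^I$ and $F\subset I$, let $V|_F$ be its projection onto the coordinates in $F$.

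Limits are taken as $N\to\infty$. Constants $C,c$ and constants in $O(\cdot)$ depend only on the objects declared fixed. They never depend on $n,k,N$, or on the parameters $b,B,C_0$ introduced below.

\subsection{The model and the assumptions}

\begin{assumption}[Integer ensemble]\label{ass:matrix}
$\bA=\bU/\sqrt n$, where the entries of $\bU$ are independent and, for a fixed $\nu$,
\[
\E U_{ij}=0,\qquad \E U_{ij}^2=1,\qquad \E U_{ij}^4\le\nu .
\]
Moreover, $\bU=\Delta\bK$ for a deterministic $\Delta>0$ and an integer matrix $\bK$ with $\abs{K_{ij}}\le2^b$, where $b\ge1$. The entries need not share a law. Their laws, $\Delta$, and $b$ may change with $N$.
\end{assumption}

The moment conditions force $2^{-b}\le\Delta\le\sqrt\nu$.

\begin{assumption}[Generic sparse signal]\label{ass:signal}
The support of $\bx_0$ is an arbitrary unknown deterministic set $S\subset[N]$ of size $k$. The vector $\bx_S$ of nonzero coordinates is independent of $\bA$. Its coordinates are independent and identically distributed (i.i.d.) copies of a fixed random variable $X$, with $\E X^2<\infty$ and a density bounded by $D$.
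\end{assumption}

\begin{assumption}[Link]\label{ass:link}
The fixed function $\varphi:\R\to\R$ is real-analytic and nonconstant. It has limits in $[-\infty,\infty]$ at $+\infty$ and at $-\infty$. On each compact interval, it can be evaluated to accuracy $2^{-m}$ in time polynomial in $m$.
\end{assumption}

Such a link is not periodic. Hence there is at most one number $z_*$ with $\varphi(2z_*-z)=\varphi(z)$ for all $z$. If it exists, we call $\varphi$ \emph{symmetric}. Otherwise we set $z_*=0$. Throughout, $\bz=\bA\bx_0$.

\begin{definition}[Input and running time]\label{def:input}
An input of precision $B$ consists of $b$, $B$, $\bK$, a rational number within $2^{-B}$ of $\Delta$, and a rational vector $\by$ satisfying \eqref{eq:model} with $\norm{\bw}_\infty\le2^{-B}$. The error $\bw$ may depend on $\bA$ and $\bx_0$ in any way. Polynomial time means a number of bit operations polynomial in $B$ and the input length.
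\end{definition}

Rounding noiseless measurements produces such an input. Our precision requirement is
\begin{equation}\label{eq:precision}
B\ \ge\ C_0\,n^2(b+\log_2 n)
\end{equation}
for a sufficiently large constant $C_0$. Set $h=\lceil n(b+\log_2 n)\rceil$, so that $B\ge C_0nh/2$.

\subsection{Preliminaries}\label{sec:toolbox}

We use three elementary lemmas, proved in Appendix~\ref{app:toolbox}, and two published theorems.

\begin{lemma}[Anti-concentration]\label{lem:anti}
Let Assumption~\ref{ass:matrix} hold, and put $\eta=1/(16\nu)$.
\begin{enumerate}
\item[\textup{(a)}] $\sup_{u}\PP(\abs{U_{ij}-u}\le1/2)\le1-\eta$.
\item[\textup{(b)}] If $\bxi\in\R^m$ consists of $m$ distinct entries of $\bK$ and $V\subset\R^m$ is a deterministic subspace, then $\PP(\bxi\in V)\le(1-\eta)^{m-\dim V}$.
\item[\textup{(c)}] For deterministic $I$ and $T$, the matrix $[\one,\bK_{I,T}]$ has full column rank except with probability at most $\eta^{-1}(1-\eta)^{\abs I-\abs T}$.
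\end{enumerate}
\end{lemma}

\begin{lemma}[Integer linear algebra]\label{lem:cramer}
Let $\bM$ be an integer matrix of rank $r$ with entries bounded by $H\ge1$.
\begin{enumerate}
\item[\textup{(a)}] Its kernel is spanned by integer vectors of $\ell^1$ norm at most $(r+1)!\,H^r$. For $H=2^b$ and $r<n$, this bound is at most $2^h$.
\item[\textup{(b)}] If $\bM$ has full column rank, its least singular value is at least $\norm{\bM}^{-(r-1)}$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Lattice reduction \cite{LLL82}]\label{thm:LLL}
Given $m$ linearly independent integer vectors, one can compute in polynomial time a basis $\bb_1,\dots,\bb_m$ of the lattice they generate whose Gram--Schmidt vectors $\tilde\bb_r$ satisfy $\norm{\bb_a}\le2^{(r-1)/2}\norm{\tilde\bb_r}$ for all $a\le r$.
\end{theorem}

\begin{lemma}[Approximate integer relations]\label{lem:relations}
Let $\bv\in\R^m$ be given with coordinatewise error at most $2^{-P}$, and let $H$ be a positive integer. In time polynomial in $P$, $H$, and the input length, one can compute vectors $\bc^1,\dots,\bc^r\in\Z^m$, with $0\le r\le m$, such that:
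\begin{enumerate}
\item[\textup{(a)}] their span contains every $\bc\in\Z^m$ with $\inner{\bc}{\bv}=0$ and $\norm{\bc}_1\le2^H$;
\item[\textup{(b)}] $\norm{\bc^a}_1\le2^{H+m+2}$ and $\abs{\inner{\bc^a}{\bv}}\le2^{H+m+5-P}$ for every $a$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Invertibility {\cite[Theorem~1.1]{LTV21}}]\label{thm:LTV}
Let $\bM$ be an $m\times m$ matrix with independent entries. Assume that $\sum_{i,j}\E M_{ij}^2\le\Lambda m^2$ and $\sup_u\PP(\abs{M_{ij}-u}\le1)\le1-\eta$ for all $i,j$. Then $\bM$ is singular with probability at most $2e^{-cm}$, where $c>0$ depends only on $\Lambda$ and $\eta>0$.
\end{theorem}

Theorem~\ref{thm:LTV} is needed only for the exact count $n=k+1$.

\subsection{The AMP threshold}

For the identity link and $n/N\to\rho\in(0,\infty)$, AMP with denoisers $f_t$ is the recursion
\begin{equation}\label{eq:amp}
\bx^{t+1}=f_t(\bx^t+\bA^*\br^t),\qquad
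\br^{t+1}=\by-\bA\bx^{t+1}+\frac{\br^t}{n}\sum_{j=1}^Nf_t'\bigl((\bx^t+\bA^*\br^t)_j\bigr),
\end{equation}
started from $\bx^0=\mathbf 0$ and $\br^0=\by$. A Bernoulli--Gaussian variable $X_0$ of parameter $p$ is standard Gaussian with probability $p$ and zero otherwise. With an independent standard Gaussian $Z$, define
\[
\mmse(\gamma)=\E\bigl(X_0-\E[X_0\mid\sqrt\gamma X_0+Z]\bigr)^2,\qquad
\rho_{\AMP}(p)=\sup_{\gamma>0}\gamma\mmse(\gamma).
\]
The hard phase of noiseless compressed sensing is the interval $p<\rho<\rho_{\AMP}(p)$.

\subsection{Main results}

\begin{theorem}[Recovery at the information-theoretic threshold]\label{thm:main}
Let Assumptions~\ref{ass:matrix}--\ref{ass:link} hold, with
\begin{equation}\label{eq:regime}
k/\log N\to\infty,\qquad n/k\to\delta\in(1,\infty).
\end{equation}
There are a constant $C_0$ and a deterministic polynomial-time algorithm with the following property. If $B$ satisfies \eqref{eq:precision}, then with probability tending to one, on every input of precision $B$, the algorithm returns $S$ and a vector $\hat\bx$ with
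\[
\norm{\hat\bx-\bx_0}\le2^{-B/2}.
\]
When $\varphi$ is even, the bound holds for one of $\pm\hat\bx$. The algorithm, the exponent of its running time, and $C_0$ depend only on $\delta$, $\nu$, $\varphi$, and the law of $X$.
\end{theorem}

The theorem covers both $k=o(N)$ and $k$ proportional to $N$. Proposition~\ref{prop:converse} shows that its conclusion fails for every estimator when $\delta<1$. For linear measurements, the count can be made exact.

\begin{theorem}[One more measurement than unknowns]\label{thm:linear}
Let Assumptions~\ref{ass:matrix} and~\ref{ass:signal} hold, with $\varphi(z)=z$, $k<N$, and $n=k+1$. Under \eqref{eq:precision}, with $C_0$ depending on $\nu$ and the law of $X$, a deterministic polynomial-time algorithm returns $S$ and $\hat\bx$ with $\norm{\hat\bx-\bx_0}\le2^{-B/2}$, except with probability at most $CNe^{-ck}$.
\end{theorem}

\begin{corollary}[AMP is suboptimal within its universality class]\label{cor:amp}
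Let the $U_{ij}$ be i.i.d.\ from a fixed centered, unit-variance law on a finite subset of $\Delta\Z$. Let $\bx_0$ be independent of $\bA$, with i.i.d.\ Bernoulli--Gaussian coordinates of parameter $p\in(0,1)$. Let $\by=\bA\bx_0$ and $n/N\to\rho\in(0,\infty)$.
\begin{enumerate}
\item[\textup{(a)}] If $\rho>p$, a polynomial-time algorithm that reads $O(N^2\log N)$ bits of each measurement recovers $\bx_0$ to within $2^{-N}$, with probability tending to one.
\item[\textup{(b)}] If $\rho<\rho_{\AMP}(p)$, there is $c>0$ such that, for all Lipschitz $C^1$ denoisers and every fixed $t$, the error $N^{-1}\norm{\bx^t-\bx_0}^2$ of \eqref{eq:amp} converges in probability to a limit of at least $c$.
\item[\textup{(c)}] $\rho_{\AMP}(p)>p$ for every $p\in(0,1)$, and $\rho_{\AMP}(p)/p\to\infty$ as $p\to0$.
\end{enumerate}
\end{corollary}

Parts (b) and (c) are standard consequences of state evolution, and part (a) is the new assertion. The last result shows that, for support recovery, the decoder does not need accurate knowledge of the matrix.

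\begin{theorem}[Support recovery from a corrupted matrix]\label{thm:corrupted}
Fix $M\ge1$ and $\lambda\in(0,1]$. In the setting of Theorem~\ref{thm:main}, let $\widetilde\bU$ be a rational matrix. Suppose that the pairs $(U_{ij},\widetilde U_{ij})$ are independent of each other and of $\bx_0$, and that
\[
\abs{U_{ij}}\le M,\qquad\abs{\widetilde U_{ij}}\le M,\qquad\E\widetilde U_{ij}=0,\qquad\E[U_{ij}\widetilde U_{ij}]\ge\lambda .
\]
There is $\delta_*=\delta_*(M,\lambda)$ such that, if $\delta\ge\delta_*$ and \eqref{eq:precision} holds with $C_0$ large enough, a polynomial-time algorithm given $\widetilde\bU$ in place of $\bK$ returns $S$ with probability tending to one.
\end{theorem}

For a sign matrix, this permits flipping each entry independently with any fixed probability below $1/2$.

\section{Integer Relations Among the Measurements}\label{sec:relations}

The procedures in Propositions~\ref{prop:subspace} and~\ref{prop:filter} do not read the matrix. They use only the measurements and the size parameters.

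\subsection{The column space of the support}

For a set of rows $I$ and signs $\bs\in\{\pm1\}^I$, define
\begin{equation}\label{eq:reflected}
v_i=z_*+\varsigma_i(z_i-z_*)\quad(i\in I),\qquad V=\bs\odot\col(\bK_{I,S}).
\end{equation}
Thus $v_i$ is either $z_i$ or its reflection about $z_*$.

\begin{proposition}[Subspace from one measurement vector]\label{prop:subspace}
Assume $k<n$ and \eqref{eq:precision}, and fix $\bK$. With probability at least $1-2^{-n}$ over $\bx_S$, the following holds for all $I$ and $\bs$. Given $z_*$ and $(v_i)_{i\in I}$ to accuracy $2^{-3B/4}$, a polynomial-time procedure returns a rational basis of $V$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:relations} to $(\bv,z_*)$ with $H=h+2$. For $(\bc,c_0)\in\Z^I\times\Z$,
\begin{equation}\label{eq:expand}
\inner{\bc}{\bv}+c_0z_*=\frac{\Delta}{\sqrt n}\inner{\ba}{\bx_S}+a_0z_*,
\qquad
\ba=\bK_{I,S}^*(\bs\odot\bc),\quad a_0=c_0+\sum_{i\in I}c_i(1-\varsigma_i).
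\end{equation}
Here $\ba$ and $a_0$ are integral, and $\ba=\mathbf 0$ exactly when $\bc\in V^\perp$.

By Lemma~\ref{lem:cramer}(a), $V^\perp$ is spanned by integer vectors $\bc$ with $\norm{\bc}_1\le2^h$. Choosing $c_0$ so that $a_0=0$ extends each one to an exact relation of $\ell^1$ norm at most $3\cdot2^h$. Hence the $\bc$-parts of the output vectors span a space containing $V^\perp$.

Conversely, for each output vector, $\ba$ and $a_0$ have entries at most $2^{C_1h}$, where $C_1$ is an absolute constant. The value of \eqref{eq:expand} is at most $2^{O(h)-3B/4}\le2^{-B/2}$ in absolute value. For a fixed pair $(\ba,a_0)$ with $\ba\ne\mathbf 0$, the variable $\inner{\ba}{\bx_S}$ has density at most $D$. The probability that some such pair of size at most $2^{C_1h}$ gives so small a value is therefore at most
\[
(3\cdot2^{C_1h})^{k+1}\cdot2D\sqrt n\,2^{b}\,2^{-B/2}=2^{O(nh)-B/2}\le2^{-n}.
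\]
This exceptional event does not involve $I$ or $\bs$. Off the event, every output has $\ba=\mathbf 0$. The $\bc$-parts then span exactly $V^\perp$, and Gaussian elimination gives $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Proposition~\ref{prop:subspace}, with $I=[n]$ and $\bs=\one$, gives $V=\col(\bK_{[n],S})$. For $j\notin S$, the square matrix $2\bU_{[n],S\cup\{j\}}$ satisfies the hypotheses of Theorem~\ref{thm:LTV}, by Lemma~\ref{lem:anti}(a). All these matrices are invertible except with probability $2Ne^{-cn}$. In that case $\bK_{[n],S}$ has rank $k$ and
\[
S=\{j:\bK_{[n],j}\in V\}.
\]
This is an exact test in rational arithmetic.

Compute $\hat\bx_S$ by least squares. By Lemma~\ref{lem:cramer}(b), the least singular value of $\bK_{[n],S}$ is at least $(n2^b)^{-k}\ge2^{-h}$. By Markov's inequality, $\norm{\bx_S}\le2^h$ except with probability $Ck4^{-h}$. The errors in $\by$ and in the scale $\Delta/\sqrt n$ thus contribute at most $2^{O(h)-B}\le2^{-B/2}$.
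\end{proof}

\subsection{Inverse branches of the link}

\begin{lemma}[Branch dichotomy]\label{lem:branches}
Let Assumption~\ref{ass:link} hold. Let $G$ be a random variable without atoms, and let $\zeta>0$. There are $\kappa>0$ and a finite union $\cY$ of compact intervals $Y_a$ with rational endpoints, with the following properties.
\begin{enumerate}
\item[\textup{(a)}] $\varphi(G)$ lies in the interior of $\cY$ with probability greater than $1-\zeta$.
\item[\textup{(b)}] The closed $\kappa$-neighborhoods $Y_a^+$ are disjoint. The set $\varphi^{-1}(Y_a^+)$ is a finite disjoint union of compact intervals, called sheets. Each sheet is mapped onto $Y_a^+$ with nonvanishing derivative. We denote the inverse maps by $\psi_{a,1},\dots,\psi_{a,L_a}$.
\item[\textup{(c)}] On each sheet over $Y_a^+$, each function $g=\psi_{a,l}\circ\varphi$ is the identity, or is the reflection $z\mapsto2z_*-z$, or satisfies $\abs{g''}\ge\kappa$. The reflection occurs only if $\varphi$ is symmetric.
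\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal C$ consist of the critical values of $\varphi$ and its finite limits at $\pm\infty$. The critical points have no finite accumulation point, so $\mathcal C$ is countable and closed. Over a component $Y$ of $\R\setminus\mathcal C$, the map $\varphi$ is a proper local diffeomorphism. It therefore has finitely many analytic inverse branches on $Y$.

Consider a transition map $g$ from one branch to another. If $g(z)=\alpha z+\beta$ is affine, then $\alpha\ne0$, and $\varphi(\alpha z+\beta)=\varphi(z)$ on $\R$ by analyticity. If $\abs\alpha\ne1$, iterating $g$ or its inverse toward the fixed point shows that $\varphi$ is constant. If $\alpha=1$, then $\beta=0$, since $\varphi$ is not periodic. If $\alpha=-1$, then $\varphi$ is symmetric and $\beta=2z_*$.

If $g$ is not affine, the zeros of $g''$ are isolated. Remove their images under $\varphi$ from $Y$. Doing this for all components and transitions leaves an open set with countable complement. The preimage of that complement is countable, so $\varphi(G)$ lies in the open set almost surely. Choose $\cY$ inside it by inner regularity, and then choose $\kappa$ by compactness.
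\end{proof}

In the third case of (c), we call $g$ \emph{curved} on that sheet. Let $L=\max_aL_a$. Define
\[
g_l(z)=\psi_{a,l}(\varphi(z))\quad\text{if }\varphi(z)\in Y_a^+\text{ and }l\le L_a,
\]
and $g_l(z)=0$ otherwise. When $\varphi(z_i)\in Y_a^+$, the numbers $g_1(z_i),\dots,g_{L_a}(z_i)$ are all its preimages, and one of them is $z_i$.

\subsection{Curved branches and Pexider's equation}

For the rest of this section, assume the hypotheses of Theorem~\ref{thm:main}. Let $I_0\subset[n]$ be deterministic, with
\begin{equation}\label{eq:batch}
\abs{I_0}/k\to\delta_0\in(1,3/2].
\end{equation}
We say that an array $\bc$ indexed by pairs of a row and a branch \emph{isolates} $(i,l)$ if $c_{il}\ne0$ and $c_{il'}=0$ for all $l'\ne l$. Its entries in other rows are unrestricted.

\begin{lemma}[No relation isolates a curved branch]\label{lem:pexider}
Fix $C_1$, and let $C_0$ be sufficiently large. With probability tending to one, the following holds for all $i\in I_0$ and $l\le L$. Suppose that $\dist(\varphi(z_i),\cY)\le\kappa/2$ and that $g_l$ is curved on the sheet containing $z_i$. Then every $\bc\in\Z^{I_0\times[L]}$ that isolates $(i,l)$ and has $\norm{\bc}_\infty\le2^{C_1h}$ satisfies
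\begin{equation}\label{eq:norelation}
\Bigl|\sum_{i',l'}c_{i'l'}\,g_{l'}(z_{i'})\Bigr|>2^{-B/2}.
\end{equation}
\end{lemma}

\begin{proof}
For each $i$, split $I_0\setminus\{i\}$ by a fixed rule into sets $F_1,F_2$ of size at most $4k/5$. This is possible for large $N$. By Lemma~\ref{lem:anti}(b), except with probability $2n(1-\eta)^{k/5}$, no row $\bK_{i,S}$ lies in the row space of its $\bK_{F_1,S}$ or of its $\bK_{F_2,S}$. Fix such a matrix, and fix $i$, $l$, and $\bc$.

Lemma~\ref{lem:cramer}(a) gives an integer vector of $\ell^1$ norm at most $2^h$ that is annihilated by $\bK_{F_1,S}$ and not by $\bK_{i,S}$. The same holds for $F_2$. Since $\sqrt n/\Delta\le2^h$, rescaling gives $\bu_1,\bu_2\in\R^S$ with
\[
\bA_{F_e,S}\,\bu_e=\mathbf 0,\qquad\bA_{i,S}\,\bu_e=1,\qquad\norm{\bu_e}_\infty\le2^{2h}\qquad(e=1,2).
\]

Let $\mathcal B$ be the set of $\bx_S\in[-k,k]^S$ for which the hypotheses on $(i,l)$ hold and \eqref{eq:norelation} fails. Put $\tau=2^{-2h-1}$. For $\bx\in\R^S$, let
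\[
\mathcal Q_{\bx}=\{(\alpha,\beta)\in[0,\tau]^2:\bx+\alpha\bu_1+\beta\bu_2\in\mathcal B\},
\qquad \mu(\bx)=\tau^{-2}\operatorname{area}(\mathcal Q_{\bx}).
\]
The function $\mu$ vanishes outside $[-k-1,k+1]^S$. Translation invariance and Fubini's theorem give
\begin{equation}\label{eq:fubini}
\operatorname{vol}(\mathcal B)=\int\mu(\bx)\,d\bx\le(2k+2)^k\sup_{\bx}\mu(\bx).
\end{equation}

Fix $\bx$ with $\mathcal Q_{\bx}\ne\emptyset$, and put $z=\bA_{i,S}\bx$. On the square, the rows in $F_1$ depend only on $\beta$, and those in $F_2$ depend only on $\alpha$. The sum in \eqref{eq:norelation} therefore has the form
\begin{equation}\label{eq:pexider}
c_{il}\,g_l(z+\alpha+\beta)+\Theta_1(\beta)+\Theta_2(\alpha).
\end{equation}
At a point of $\mathcal Q_{\bx}$, the argument of $g_l$ is at least a fixed positive distance from the ends of its sheet. Since $\tau\to0$, the argument stays in that sheet on the whole square. There $g_l''$ has constant sign and $\abs{g_l''}\ge\kappa$.

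Let $\alpha,\alpha',\beta,\beta'$ be independent and uniform on $[0,\tau]$. Two applications of Cauchy--Schwarz show that all four points of $\{\alpha,\alpha'\}\times\{\beta,\beta'\}$ lie in $\mathcal Q_{\bx}$ with probability at least $\mu(\bx)^4$. The alternating sum of \eqref{eq:pexider} over these points cancels $\Theta_1$ and $\Theta_2$. Since $\abs{c_{il}}\ge1$, on this event
\[
\kappa\,\abs{\alpha-\alpha'}\,\abs{\beta-\beta'}\le4\cdot2^{-B/2}.
\]
One of the two differences is then at most $2\kappa^{-1/2}2^{-B/4}$. Hence
\[
\mu(\bx)^4\le8\kappa^{-1/2}\tau^{-1}2^{-B/4}.
\]

The density of $\bx_S$ is at most $D^k$, so \eqref{eq:fubini} gives $\PP(\bx_S\in\mathcal B)\le2^{O(h)-B/16}$. There are $2^{O(nh)}$ triples $(i,l,\bc)$, and \eqref{eq:precision} makes the union bound tend to zero. Finally, $\PP(\norm{\bx_S}_\infty>k)\le\E X^2/k$.
\end{proof}

\subsection{Selecting the branches}

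\begin{proposition}[Inversion up to reflection]\label{prop:filter}
Fix $\zeta>0$, and assume \eqref{eq:precision} and \eqref{eq:batch}. There is a polynomial-time procedure that reads $(y_i)_{i\in I_0}$ and has the following property with probability tending to one, on every input of precision $B$. It returns a set $I\subset I_0$ with $\abs{I_0\setminus I}\le\zeta k$. It also returns $z_*$ and the numbers $v_i$ of \eqref{eq:reflected} to accuracy $2^{-3B/4}$, for some unknown $\bs\in\{\pm1\}^I$. If $\varphi$ is not symmetric, then $\bs=\one$.
\end{proposition}

\begin{proof}
We may decrease $\zeta$. There are $\exp(O(\zeta\log(1/\zeta))k)$ ways to delete at most $2\zeta k$ rows from $I_0$. For small $\zeta$, Lemma~\ref{lem:anti}(c) and a union bound show that, with probability tending to one,
\begin{equation}\label{eq:robustrank}
\rank\bK_{F,S}=k\qquad\text{for all }F\subset I_0\text{ with }\abs{I_0\setminus F}\le2\zeta k .
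\end{equation}

Given $\bx_0$, the $z_i$ are independent, with variance $\norm{\bx_0}^2/n$. This variance tends to $\E X^2/\delta$ in probability. The fourth-moment Lyapunov ratios are at most $\nu\norm{\bx_0}_\infty^2/\norm{\bx_0}^2$, which tends to zero in probability. Hence the empirical law of $(z_i)_{i\in I_0}$ converges weakly, in probability, to that of $G\sim\mathcal N(0,\E X^2/\delta)$.

Apply Lemma~\ref{lem:branches} to $G$ and $\zeta/2$, and set $I=\{i\in I_0:y_i\in\cY\}$. The inequality in part (a) of that lemma also holds for an open set whose closure lies in the interior of $\cY$. Since $\norm{\bw}_\infty\to0$, it follows that $\abs{I_0\setminus I}\le\zeta k$ with probability tending to one.

The intervals $Y_a$ and rational intervals of monotonicity around the sheets are fixed finite data, built into the procedure. For $y_i\in Y_a$, bisection computes every $\psi_{a,l}(y_i)$ to accuracy $2^{-B}$. The branches are Lipschitz, so this gives $g_l(z_i)$ to accuracy $C2^{-B}\le2^{-3B/4}$. If $\varphi$ is symmetric, the same computation gives $z_*$ as the midpoint of the smallest and largest preimage.

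Apply Lemma~\ref{lem:relations}, with $H=h$, to the list of all these preimages for $i\in I$. Let $\mathcal R$ be the span of its output. Say that $(i,l)$ \emph{survives} if some vector of $\mathcal R$ isolates it. This is decided by Gaussian elimination. For each $i\in I$, the procedure returns any surviving preimage.

The true preimage $z_i$ survives. Indeed, \eqref{eq:robustrank} shows that $\bK_{i,S}$ is in the row space of $\bK_{I\setminus\{i\},S}$. By Lemma~\ref{lem:cramer}(a), there is an integer vector in the kernel of $\bK_{I,S}^*$ with $\ell^1$ norm at most $2^h$ and nonzero $i$-th entry. Placing its entries on the true preimages gives an exact relation. This relation lies in $\mathcal R$ and isolates the true preimage in row $i$.

No curved branch survives. Suppose that $(i,l)$ survives. Among combinations of the output vectors, the conditions $c_{il'}=0$ for $l'\ne l$ form fewer than $L$ linear equations, with integer coefficients of size $2^{O(h)}$. By Lemma~\ref{lem:cramer}(a), their solution space is spanned by integer vectors of $\ell^1$ norm $2^{O(h)}$. One of these gives $c_{il}\ne0$. The resulting integer array isolates $(i,l)$ and has entries of size $2^{O(h)}$. By Lemma~\ref{lem:relations}(b), its sum in \eqref{eq:norelation} is at most $2^{O(h)-3B/4}\le2^{-B/2}$ in absolute value. Lemma~\ref{lem:pexider} shows that $g_l$ is not curved on the sheet of $z_i$.

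By Lemma~\ref{lem:branches}(c), every surviving preimage is $z_i$ or, for a symmetric link, $2z_*-z_i$.
\end{proof}

\section{Rigidity of the Column Space}\label{sec:rigidity}

We now know $V=\bs\odot\col(\bK_{I,S})$, but neither $S$ nor $\bs$. This section recovers both. Fix $\eps\in(0,1/4)$, assume $k/\log N\to\infty$, and let $I$ be a deterministic set of rows with
\begin{equation}\label{eq:sizeI}
(1+4\eps)k\le\abs I\le2k .
\end{equation}
All constants in this section depend only on $\eps$ and $\eta$, and all statements are for large $N$. For $J\subset[N]$, define
\[
\cW_J=\{\bd\in\R^I:\bd\odot\bK_{I,j}\in V\text{ for all }j\in J\},\qquad
I_J=\{i\in I:K_{ij}\ne0\text{ for some }j\in J\}.
\]
Both can be computed from $\bK$ and $V$. If $J\subset S$, then $\bs\in\cW_J$. We show that, for $J$ of a suitable bounded size, there is no other solution on $I_J$ up to scaling.

\subsection{Reducing the dimension with columns}

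\begin{lemma}[Random diagonal perturbation]\label{lem:diagonal}
Let $\bM$ be a deterministic $m\times m$ matrix. Let $\xi_1,\dots,\xi_m$ be independent, with every atom of mass at most $1-\eta$. Then $\rank(\bM+\diag(\bxi))$ stochastically dominates a binomial variable with parameters $(m,\eta)$.
\end{lemma}

\begin{proof}
Let $\mathbf R_a$ be the leading $a\times a$ block, and fix $\xi_1,\dots,\xi_{a-1}$. Suppose that $\rank\mathbf R_a=\rank\mathbf R_{a-1}$ for two values of $\xi_a$. In both cases the first $a-1$ rows of $\mathbf R_a$ span its row space, and deleting the last coordinate is injective on that space. The difference of the two last rows belongs to the space and is a nonzero multiple of $\be_a$. This is a contradiction. Each step thus raises the rank with conditional probability at least $\eta$.
\end{proof}

\begin{lemma}[Few columns leave few solutions]\label{lem:columns}
For each $\theta>0$ there is $s_0=s_0(\eps,\eta,\theta)$ with the following property. Fix $s\ge s_0$. Let $J\subset S$ have size $s$, and let $I_1$ be a deterministic set of rows with $(1+3\eps)k\le\abs{I_1}\le2k$. Then, for some $c=c(\eps,\eta,\theta)>0$, with probability at least $1-e^{-ck}$,
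\begin{equation}\label{eq:fewsolutions}
\dim\bigl\{\bd\in\R^{I_1}:\bd\odot\bK_{I_1,j}\in\col(\bK_{I_1,S})\text{ for all }j\in J\bigr\}\le2\theta k .
\end{equation}
\end{lemma}

\begin{proof}
Partition $I_1$ into $q=\lceil3/\eps\rceil$ parts of size at most $\eps k$. By Lemma~\ref{lem:anti}(c), except with probability $e^{-ck}$, the matrix $\bK_{I_1,S\setminus J}$ keeps full column rank after the deletion of any one part. Condition on such a matrix, and let $V'$ be its column space. Write $J=\{j_1,\dots,j_s\}$ and define
\[
W_0=\R^{I_1},\qquad W_a=\{\bd\in W_{a-1}:\bd\odot\bK_{I_1,j_a}\in V'\}.
\]

Condition also on the columns $j_1,\dots,j_{a-1}$, and suppose that $w=\dim W_{a-1}\ge\theta k$. The space $W_{a-1}$ projects bijectively onto some $w$ coordinates. At least $w/q$ of them lie in a single part; call this set $F$. Choose a linear map $E:\R^F\to W_{a-1}$ that is a right inverse of the projection onto $F$.

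Since $\bK_{I_1\setminus F,S\setminus J}$ has full column rank, there is a linear map $\Phi$ with $\bv_F=\Phi\bv_{I_1\setminus F}$ for all $\bv\in V'$. Put $\bxi=\bK_{I_1,j_a}$. The linear map
\[
\Psi\bd=(\bd\odot\bxi)_F-\Phi\,(\bd\odot\bxi)_{I_1\setminus F}
\]
vanishes on $W_a$, so $\dim W_a\le w-\rank(\Psi E)$. Moreover, $\Psi E=\diag(\bxi_F)+\bM$, where $\bM$ depends on $\bxi$ only through its coordinates outside $F$. Lemma~\ref{lem:diagonal} and the Chernoff bound give
\[
\dim W_a\le\Bigl(1-\frac{\eta}{2q}\Bigr)w,
\]
except with probability $\exp(-\eta\theta k/(8q))$.

Choose $s_0$ with $2(1-\eta/(2q))^{s_0}\le\theta$. Then $\dim W_s\le\theta k$ with the required probability. The space $V'$ has codimension at most $s$ in $\col(\bK_{I_1,S})$. Hence $W_s$ has codimension at most $s^2\le\theta k$ in the space of \eqref{eq:fewsolutions}.
\end{proof}

\subsection{Removing the remaining solutions with rows}

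\begin{proposition}[Rigidity]\label{prop:rigidity}
There are an integer $s\ge3$ and $c>0$ such that, for each $J\subset S$ of size $s$, the following holds with probability at least $1-e^{-ck}$: we have $\abs{I_J}\ge(1+\eps)k$, and, for every choice of $\bs$, the space $\cW_J|_{I_J}$ is spanned by $\bs_{I_J}$.
\end{proposition}

\begin{proof}
Changing $\bs$ multiplies $V$ and $\cW_J$ by the same signs, so assume $\bs=\one$. Put $\theta=\eps\eta^2/32$. Choose $s\ge\max(3,s_0)$ with $2(1-\eta)^s\le\eps/2$. Each row lies outside $I_J$ independently with probability at most $(1-\eta)^s$. The Chernoff bound gives the claim on $\abs{I_J}$.

Split $I=I_1\cup I_2$ with $\abs{I_2}=\lfloor\eps k\rfloor$. For $I_1\subset F\subset I$, define the linear space
\[
\cX_F=\bigl\{(\bu_j)_{j\in J}\in(\R^S)^J:\ \text{for some }\bd\in\R^F,\ \ \bK_{F,S}\bu_j=\bd\odot\bK_{F,j}\text{ for all }j\in J\bigr\}.
\]
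It decreases as $F$ grows, and it always contains $(\be_j)_{j\in J}$. When $\bK_{I_1,S}$ has full column rank, $\bd$ determines $(\bu_j)$. Lemmas~\ref{lem:anti}(c) and~\ref{lem:columns} therefore give $\dim\cX_{I_1}\le2\theta k$, except with probability $e^{-ck}$.

Add the rows of $I_2$ one at a time. If $\dim\cX_F>1$, choose $(\bu_j)\in\cX_F$ that is not a multiple of $(\be_j)$. Let $\bxi\in\Z^S$ be the next row, restricted to $S$. The chosen element remains in the space only if all the quadratic forms
\[
Q_{jj'}(\bxi)=\xi_j\inner{\bxi}{\bu_{j'}}-\xi_{j'}\inner{\bxi}{\bu_j},\qquad j\ne j'\in J,
\]
vanish.

Some $Q_{jj'}$ has a nonzero coefficient on a product $\xi_j\xi_m$ with $m\ne j$. To see this, suppose first that some $\bu_{j'}$ has a nonzero coordinate $m\ne j'$. Since $s\ge3$, we can take $j\in J\setminus\{j',m\}$, and the coefficient is $(\bu_{j'})_m$. Otherwise $\bu_j=\alpha_j\be_j$ for all $j$, with $\alpha_j\ne\alpha_{j'}$ for some pair. Then $Q_{jj'}=(\alpha_{j'}-\alpha_j)\xi_j\xi_{j'}$.

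Take independent copies $\xi_j',\xi_m'$. The alternating sum of the four corresponding values of $Q_{jj'}$ is a nonzero multiple of $(\xi_j-\xi_j')(\xi_m-\xi_m')$. It is nonzero with probability at least $\eta^2$. The four values have the same law, so $\PP(Q_{jj'}(\bxi)\ne0)\ge\eta^2/4$.

Thus each new row lowers the dimension with conditional probability at least $\eta^2/4$, until the dimension is one. A binomial variable with parameters $(\lfloor\eps k\rfloor,\eta^2/4)$ has mean $(8+o(1))\theta k$. The Chernoff bound gives $\dim\cX_I=1$, except with probability $e^{-ck}$. For each $\bd\in\cW_J$ there is then a scalar $\alpha$ with $\bd\odot\bK_{I,j}=\alpha\bK_{I,j}$ for all $j\in J$. Hence $\bd=\alpha\one$ on $I_J$.
\end{proof}

\subsection{Finding the support and the signs}

\begin{proposition}[Decoding a signed column space]\label{prop:decode}
There are $c>0$ and a polynomial-time procedure such that, with probability at least $1-e^{-ck}$ over $\bK$, the following holds for every $\bs$. Given $\bK_{I,[N]}$ and a rational basis of $V$, the procedure returns $S$ and one of $\pm\bs$. On the same event, $[\one,\bK_{I,S}]$ has full column rank.
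\end{proposition}

\begin{proof}
The rank assertion is Lemma~\ref{lem:anti}(c). It gives $k=\dim V$. Let $s$ be as in Proposition~\ref{prop:rigidity}. Call a set $J\subset[N]$ of size $s$ \emph{regular} if $\abs{I_J}\ge(1+\eps)k$ and $\cW_J|_{I_J}$ is spanned by a single sign vector $\bd_J$. For regular $J$, put
\[
T_J=\{j\in[N]:\bd_J\odot\bK_{I_J,j}\in V|_{I_J}\}.
\]
Regularity and the set $T_J$ do not depend on $\bs$, so we analyze them with $\bs=\one$.

There are at most $N^{s+1}=e^{o(k)}$ pairs $(J,j)$. Proposition~\ref{prop:rigidity} and a union bound show that every $J\subset S$ of size $s$ is regular, with $S\subset T_J$. For any $J$, the columns in $S\cup J$ determine $V$, $I_J$, the regularity of $J$, and $\pm\bd_J$. Conditionally on these columns, Lemma~\ref{lem:anti}(b) shows that a given $j\notin S\cup J$ belongs to $T_J$ with probability at most $(1-\eta)^{\eps k}$. Thus, except with probability $e^{-ck}$,
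\begin{equation}\label{eq:TJ}
T_J\subset S\cup J\ \text{ for every regular }J,\qquad T_J=S\ \text{ for every }J\subset S\text{ of size }s .
\end{equation}

The procedure computes all the sets $T_J$. It returns one of them, say $T$, that has size $k$ and whose $s$-element subsets $J'$ are all regular with $T_{J'}=T$. The set $S$ passes this test. If $T$ passes, then $\abs{T\cap S}\ge k-s\ge s$ by \eqref{eq:TJ}. Taking $J'\subset T\cap S$ gives $T=T_{J'}=S$. The search solves $N^{O(s)}$ rational linear systems.

Finally, the procedure computes $\cW_S$. Each $\bd\in\cW_S$ is constant on $I_J$ for every $J\subset S$ of size $s$. Any two of these sets intersect, since each contains more than half of $I$. They cover $I$ unless $\bK_{I,S}$ has a zero row, which has probability at most $2k(1-\eta)^k$. Hence $\cW_S$ is spanned by $\one$. For general signs, it is spanned by $\bs$.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:assembly}

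The algorithm selects the branches, computes the signed column space, decodes it, and solves a linear system. The retained rows depend on the data, so Proposition~\ref{prop:decode} must hold for all possible sets of retained rows.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\delta_0=\min(\delta,3/2)$ and $\eps=(\delta_0-1)/5$. Let $I_0$ consist of the first $\lfloor n\delta_0/\delta\rfloor$ rows, so that \eqref{eq:batch} holds. Let $c$ be the constant of Proposition~\ref{prop:decode}. Choose $\zeta\in(0,\eps/2)$ so small that there are at most $e^{ck/2}$ sets $I\subset I_0$ with $\abs{I_0\setminus I}\le\zeta k$. For large $N$, all of them satisfy \eqref{eq:sizeI}. The conclusion of Proposition~\ref{prop:decode} holds for all of them with probability at least $1-e^{-ck/2}$.

Intersect this event with the events of Propositions~\ref{prop:subspace} and~\ref{prop:filter} and with $\{\norm{\bx_S}_\infty\le k\}$. The intersection has probability tending to one and does not depend on $\bw$. On it, Proposition~\ref{prop:filter} supplies $I$ and approximations to the numbers $v_i$. Proposition~\ref{prop:subspace} supplies $V$ exactly. Proposition~\ref{prop:decode} supplies $S$ and one of $\pm\bs$.

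Undoing the reflections with the two global signs gives approximations, with coordinatewise error $O(2^{-3B/4})$, to the two vectors
\[
\bz_I\qquad\text{and}\qquad2z_*\one-\bz_I .
\]
If $\varphi$ is not symmetric, we know that $\bs=\one$, which identifies the first. If $\varphi$ is even, the two vectors are $\pm\bz_I$, and we take either. Suppose that $\varphi$ is symmetric with $z_*\ne0$. By Lemma~\ref{lem:cramer}(b), the least singular value of $[\one,\bK_{I,S}]$ is at least $(n2^b)^{-k}\ge2^{-h}$. The second vector is thus at distance at least $2\abs{z_*}2^{-h}$ from $\col(\bK_{I,S})$, whereas the first lies in that space. We take the approximation closer to the space.

Least squares on $\bA_{I,S}$ now gives $\hat\bx_S$. As in the proof of Theorem~\ref{thm:linear}, its error is at most $2^{O(h)-3B/4}\le2^{-B/2}$, up to the global sign for an even link. Every step takes polynomial time.
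\end{proof}

\begin{proposition}[Fewer than $k$ measurements are insufficient]\label{prop:converse}
Let Assumption~\ref{ass:signal} hold, with $n<k$, $k\to\infty$, and $\bw=\mathbf 0$. For any matrix, any link, and any estimator, even one that knows $S$,
\[
\PP\Bigl(\min_{\pm}\norm{\hat\bx\pm\bx_0}\le2^{-k^2}\Bigr)\to0 .
\]
\end{proposition}

\begin{proof}
Condition on $\bA$ and on any randomness of the estimator. Choose a unit vector $\bu$ in the kernel of $\bA_{[n],S}$. The estimate is constant on each line parallel to $\bu$. The successful signals therefore meet such a line in a set of length at most $4\cdot2^{-k^2}$. Their volume within $[-k,k]^S$ is at most $(2k^{3/2})^{k-1}\cdot4\cdot2^{-k^2}$. Multiply by $D^k$ and add $\PP(\norm{\bx_S}_\infty>k)$.
\end{proof}

\section{Message Passing Is Suboptimal}\label{sec:amp}

We use the following case of the main theorem of \cite{DK26}, obtained by the change of variables in \cite{BM11}. Suppose that the $U_{ij}$ are i.i.d.\ from a fixed centered, unit-variance law with finite fourth moment. Suppose that the signal has i.i.d.\ coordinates distributed as $X_0$, with all moments finite, that $\bw=\mathbf 0$, and that the denoisers are Lipschitz and $C^1$. Then, for fixed $t$,
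\begin{equation}\label{eq:SE}
\frac1N\norm{\bx^t-\bx_0}^2\xrightarrow{\ \PP\ }\rho\tau_t^2,\qquad
\rho\tau_0^2=\E X_0^2,\qquad
\rho\tau_{t+1}^2=\E\bigl(f_t(X_0+\tau_tZ)-X_0\bigr)^2 .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:amp}]
For (a), condition on the support. Its size satisfies $k/N\to p$ in probability. Theorem~\ref{thm:main} applies with $\delta=\rho/p$ and constant $b$.

For (b), choose $\gamma$ with $\rho<\gamma\mmse(\gamma)$. Then $\rho\tau_0^2\ge\mmse(\gamma)$. Whenever $\rho\tau_t^2\ge\mmse(\gamma)$, we have $\tau_t^{-2}\le\gamma$, and \eqref{eq:SE} gives
\[
\rho\tau_{t+1}^2\ge\mmse(\tau_t^{-2})\ge\mmse(\gamma).
\]
Induction proves (b) with $c=\mmse(\gamma)>0$.

For (c), let $\chi$ be the indicator of $X_0\ne0$, and put $Y=\sqrt\gamma X_0+Z$. Write $\mathrm I$ for mutual information and $\mathrm H$ for entropy. The identity of \cite{GSV05} and the chain rule give, as $\gamma\to\infty$,
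\[
\int_0^\gamma\mmse(u)\,du=2\,\mathrm I(X_0;Y)=2\,\mathrm I(\chi;Y)+p\log(1+\gamma)=p\log\gamma+2\,\mathrm H(\chi)+o(1).
\]
Linear estimation gives $\mmse(u)\le p/(1+pu)$. Suppose that also $\mmse(u)\le p/u$ for all $u$. Use the first bound below $u=1/(1-p)$ and the second above it. The integral is then at most $p\log\gamma-(1-p)\log(1-p)$. This contradicts $\mathrm H(\chi)>-(1-p)\log(1-p)>0$. Hence $\rho_{\AMP}(p)>p$.

Finally, fix $\gamma$ and let $\pi(Y)=\PP(\chi=1\mid Y)$. Then
\[
1-\frac{\mmse(\gamma)}{p}=\E\Bigl[\pi(Y)\frac{\gamma Y^2}{(1+\gamma)^2}\ \Big|\ \chi=1\Bigr]\longrightarrow0\qquad(p\to0)
\]
by dominated convergence. Thus $\liminf_{p\to0}\rho_{\AMP}(p)/p\ge\gamma$ for every $\gamma$.
\end{proof}

\section{Recovery from a Corrupted Matrix}\label{sec:corrupted}

The space $V$ is computed without the matrix. When only $\widetilde\bU$ is available, we replace the exact tests of Section~\ref{sec:rigidity} by a spectral test that is unaffected by the signs.

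\begin{proof}[Proof of Theorem~\ref{thm:corrupted}]
Assume $\delta\ge8$. Split the rows into $\lceil2\delta/3\rceil$ batches of nearly equal size, each of which satisfies \eqref{eq:batch}. Fix a small $\zeta>0$. Apply Proposition~\ref{prop:filter} to each batch, and then apply Proposition~\ref{prop:subspace} to all retained rows together. With probability tending to one, we obtain $I$ with $\abs I\ge(1-\zeta)n$ and the space $V=\bs\odot\col(\bU_{I,S})$. For $j\ne j'$, define
\[
R_{jj'}=\sup_{\bv\in V\setminus\{\mathbf 0\}}\frac{1}{\norm{\bv}^2}\Bigl|\sum_{i\in I}\widetilde U_{ij}\widetilde U_{ij'}v_i^2\Bigr| .
\]
Comparing $R_{jj'}$ with a rational threshold amounts to two positive-semidefiniteness tests on rational matrices.

Let $\ba_i=\bU_{i,S}^*$, and set
\[
\Sigma=\frac1n\sum_{i=1}^n\ba_i\ba_i^*,\qquad
\Sigma^{jj'}=\frac1n\sum_{i=1}^n\widetilde U_{ij}\widetilde U_{ij'}\ba_i\ba_i^* .
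\]
Then $\E\Sigma$ is the identity. If $j$ or $j'$ is outside $S$, independence and centering give $\E\Sigma^{jj'}=0$. If both are in $S$, they give $\E\Sigma^{jj'}=\alpha(\be_j\be_{j'}^*+\be_{j'}\be_j^*)$ with $\alpha\ge\lambda^2$.

Put $\beta=\lambda^2/(20M^2)$. For a unit vector $\bu$, we have $\E\exp(c\inner{\ba_i}{\bu}^2)\le2$, with $c$ depending only on $M$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere, and such a net has at most $9^k$ points \cite{Vershynin18}. By Bernstein's inequality, all the matrices above are within $\beta$ of their means, except with probability $2N^2\,9^ke^{-c\beta^2n}$. The exponential Markov inequality also gives
\[
\PP\Bigl(\max_{\abs F\le\zeta n}\Bigl\|\frac1n\sum_{i\in F}\ba_i\ba_i^*\Bigr\|>\beta\Bigr)\le(2e/\zeta)^{\zeta n}\,9^k\,e^{-c\beta n}.
\]
Both bounds tend to zero if $\zeta$ is small and $\delta$ is large, in terms of $M$ and $\lambda$.

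After restricting the sums to $I$,  each matrix is within $(1+M^2)\beta\le\lambda^2/10$ of its original mean. Writing $\bv=\bs\odot\bU_{I,S}\bu$ in the definition of $R_{jj'}$ gives
\[
R_{jj'}\ge\tfrac{9}{11}\lambda^2\quad\text{if }j,j'\in S,\qquad R_{jj'}\le\tfrac19\lambda^2\quad\text{otherwise}.
\]
Fix a rational threshold between these values. The support is the set of indices that occur in a pair above the threshold.
\end{proof}

\section{Scope}\label{sec:scope}

The results require a discrete matrix, continuous amplitudes, and accurate measurements. The examples show what these hypotheses include, and the remarks state what is not proved.

\subsection{Ensembles and links}

\begin{example}[Finite alphabets]
Random signs satisfy Assumption~\ref{ass:matrix} with $\Delta=b=\nu=1$. Standardized Bernoulli and binomial variables with a fixed rational parameter also satisfy it. So does a Gaussian variable that is symmetrically truncated and rounded to a nondegenerate $b$-bit law, and then standardized. The precision \eqref{eq:precision} is polynomial in $N$ whenever $b$ is.
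\end{example}

\begin{example}[Any finite number of Gaussian moments]
For every $m\ge2$, some finitely supported law on the rationals has the same first $m$ moments as $Z$. Indeed, the Gaussian moment vector is interior to the convex hull of the curve $(u,\dots,u^m)$, because no nonzero nonnegative polynomial has Gaussian mean zero. The rational points of the curve have a convex hull with the same interior. In the setting of Corollary~\ref{cor:amp}, an estimator that is a polynomial of degree at most $m/2$ in $(\bA,\by)$ has exactly the same risk under this law as under the Gaussian law. Yet part (a) of the corollary applies. No finite list of Gaussian moment conditions therefore makes AMP optimal for noiseless data.
\end{example}

\begin{example}[Phase retrieval and harder links]
Every nonconstant polynomial with rational coefficients satisfies Assumption~\ref{ass:link}, as does the logistic function. Magnitude measurements $\abs{z_i}$ reduce to $\varphi(z)=z^2$ by squaring, at a cost of $O(b+\log n)$ bits. The link $z^2e^{-z^2}$, which has generative exponent four for a standard Gaussian index \cite{DPLB24}, is also covered. The threshold in Theorem~\ref{thm:main} is $\delta=1$ for all these links.
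\end{example}

\subsection{Extensions and Outlook}

\begin{remark}[Gaussian matrices]
We prove neither an algorithm nor a hardness result for exactly Gaussian matrices. Rounding such a matrix to $b$ bits after the measurements are taken creates an error of order $2^{-b}$, far larger than \eqref{eq:precision} permits. If the Gaussian hard phase is a true computational barrier, our results show that this barrier is not universal.
\end{remark}

\begin{remark}[Measurement noise]
As in \cite{AHSS17,SZB21}, high precision is essential to the method. Nothing here contradicts the conjectured optimality of AMP at a constant or inverse-polynomial noise level. Theorem~\ref{thm:corrupted} allows constant errors in the decoder's copy of the matrix, but still requires accurate measurements.
\end{remark}

\begin{remark}[Signals and links]
Amplitudes in a finite set are excluded, because rational dependence among them hides part of the column space. The lower bounds in \cite{BB20,AV23} concern Gaussian matrices and do not conflict with our results. Complex phase retrieval, periodic links, and links with flat pieces are not treated. The exponent in our running-time bound grows as $\delta\downarrow1$ because of the enumeration in Proposition~\ref{prop:decode}. Whether $k+1$ measurements suffice for polynomial-time sparse phase retrieval with these matrices remains open.
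\end{remark}

\appendix

\section{Proofs for the Preliminaries (Section~\ref{sec:toolbox})}\label{app:toolbox}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
Let $U=U_{ij}$, and let $U'$ be an independent copy. Then $\E(U-U')^2=2$ and $\E(U-U')^4=2\E U^4+6\le8\nu$. The Paley--Zygmund inequality gives $\PP(\abs{U-U'}>1)\ge1/(8\nu)$. This probability is at most $2\PP(\abs{U-u}>1/2)$ for every $u$, which proves (a).

Part (b) is Odlyzko's argument \cite{Odlyzko88}. Some $\dim V$ coordinates determine all other coordinates of a vector in $V$. Conditionally on them, each other entry takes the required value with probability at most $1-\eta$.

For (c), add the columns to $\one$ one at a time. By (b), the failure probability is at most $\sum_{r=1}^{\abs T}(1-\eta)^{\abs I-r}\le\eta^{-1}(1-\eta)^{\abs I-\abs T}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cramer}]
Choose a nonsingular $r\times r$ submatrix. For each remaining column, Cramer's rule gives a kernel vector with at most $r+1$ nonzero entries, each a signed minor of order $r$. These vectors span the kernel, and each minor is at most $r!\,H^r$ in absolute value. For $H=2^b$ and $r<n$, the resulting bound is at most $n^n2^{bn}\le2^h$. For (b), the product of the squared singular values is the positive integer $\det(\bM^*\bM)$.
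\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:relations}]
Let $P'=\lfloor P\rfloor$. Rounding gives $\bp\in\Z^m$ with $\norm{\bp-2^{P'}\bv}_\infty\le2$. Apply Theorem~\ref{thm:LLL} to the lattice
\[
\{(\bc,\inner{\bc}{\bp}):\bc\in\Z^m\}\subset\Z^{m+1}.
\]
Put $R=3\cdot2^H$. Let $r$ be the last index with $\norm{\tilde\bb_r}\le R$, or zero if there is none. For $a\le r$, let $\bc^a$ consist of the first $m$ coordinates of $\bb_a$.

An exact relation with $\norm{\bc}_1\le2^H$ gives a lattice vector of norm at most $R$. A lattice vector whose last nonzero basis coefficient has index $a$ has norm at least $\norm{\tilde\bb_a}$. Hence only indices $a\le r$ occur, which proves (a).

For $a\le r$, Theorem~\ref{thm:LLL} gives $\norm{\bb_a}\le2^{m/2}R$. Thus $\norm{\bc^a}_1\le\sqrt m\,2^{m/2}R\le2^{H+m+2}$, and
\[
2^{P'}\abs{\inner{\bc^a}{\bv}}\le\norm{\bb_a}+2\norm{\bc^a}_1\le2^{H+m+4}.
\]
This proves (b).
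\end{proof}

\begin{thebibliography}{99}\small

\bibitem{DMM09} D.~L. Donoho, A.~Maleki, and A.~Montanari, ``Message-passing algorithms for compressed sensing,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~106, 2009.

\bibitem{BM11} M.~Bayati and A.~Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{KMSSZ12} F.~Krzakala, M.~M\'ezard, F.~Sausset, Y.~Sun, and L.~Zdeborov\'a, ``Probabilistic reconstruction in compressed sensing: Algorithms, phase diagrams, and threshold achieving matrices,'' \emph{J. Stat. Mech.}, P08009, 2012.

\bibitem{BKMMZ19} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane, and L.~Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~116, 2019.

\bibitem{CMW20} M.~Celentano, A.~Montanari, and Y.~Wu, ``The estimation error of general first order methods,'' in \emph{Conference on Learning Theory}, 2020.

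\bibitem{BLM15} M.~Bayati, M.~Lelarge, and A.~Montanari, ``Universality in polytope phase transitions and message passing algorithms,'' \emph{Ann. Appl. Probab.}, vol.~25, 2015.

\bibitem{CL21} W.-K. Chen and W.-K. Lam, ``Universality of approximate message passing algorithms,'' \emph{Electron. J. Probab.}, vol.~26, 2021.

\bibitem{WZF} T.~Wang, X.~Zhong, and Z.~Fan, ``Universality of approximate message passing algorithms and tensor networks,'' \emph{Ann. Appl. Probab.}, vol.~34, 2024.

\bibitem{DK26} R.~Dwivedi and T.~Kim, ``Universality of approximate message passing under a fourth-moment tail condition,'' arXiv:2610.28971, 2026.

\bibitem{LV13} X.~Li and V.~Voroninski, ``Sparse signal recovery from quadratic measurements via convex programming,'' \emph{SIAM J. Math. Anal.}, vol.~45, 2013.

\bibitem{CLM16} T.~T. Cai, X.~Li, and Z.~Ma, ``Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow,'' \emph{Ann. Statist.}, vol.~44, 2016.

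\bibitem{BB20} M.~Brennan and G.~Bresler, ``Reducibility and statistical-computational gaps from secret leakage,'' in \emph{Conference on Learning Theory}, 2020.

\bibitem{AV23} G.~Arpino and R.~Venkataramanan, ``Statistical-computational tradeoffs in mixed sparse linear regression,'' in \emph{Conference on Learning Theory}, 2023.

\bibitem{DPLB24} A.~Damian, L.~Pillaud-Vivien, J.~D. Lee, and J.~Bruna, ``Computational-statistical gaps in Gaussian single-index models,'' in \emph{Conference on Learning Theory}, 2024.

\bibitem{DJM13} D.~L. Donoho, A.~Javanmard, and A.~Montanari, ``Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{PYLR17} R.~Pedarsani, D.~Yin, K.~Lee, and K.~Ramchandran, ``PhaseCode: Fast and efficient compressive phase retrieval based on sparse-graph codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.

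\bibitem{GZ18} D.~Gamarnik and I.~Zadik, ``High dimensional linear regression using lattice basis reduction,'' in \emph{Advances in Neural Information Processing Systems}, 2018. arXiv:1803.06716.

\bibitem{GKZ21} D.~Gamarnik, E.~C. K{\i}z{\i}lda\u{g}, and I.~Zadik, ``Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021. arXiv:1910.10890.

\bibitem{AHSS17} A.~Andoni, D.~Hsu, K.~Shi, and X.~Sun, ``Correspondence retrieval,'' in \emph{Conference on Learning Theory}, 2017.

\bibitem{SZB21} M.~J. Song, I.~Zadik, and J.~Bruna, ``On the cryptographic hardness of learning single periodic neurons,'' in \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem{ZSWB22} I.~Zadik, M.~J. Song, A.~S. Wein, and J.~Bruna, ``Lattice-based methods surpass sum-of-squares in clustering,'' in \emph{Conference on Learning Theory}, 2022.

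\bibitem{NS99} P.~Nguyen and J.~Stern, ``The hardness of the hidden subset sum problem and its cryptographic implications,'' in \emph{Advances in Cryptology (CRYPTO)}, 1999.

\bibitem{FB96} P.~Feng and Y.~Bresler, ``Spectrum-blind minimum-rate sampling and reconstruction of multiband signals,'' in \emph{Proc. IEEE ICASSP}, 1996.

\bibitem{KLR73} A.~M. Kagan, Yu.~V. Linnik, and C.~R. Rao, \emph{Characterization Problems in Mathematical Statistics}. Wiley, 1973.

\bibitem{BN07} L.~Balzano and R.~Nowak, ``Blind calibration of sensor networks,'' in \emph{Proc. Information Processing in Sensor Networks}, 2007.

\bibitem{LLL82} A.~K. Lenstra, H.~W. Lenstra, Jr., and L.~Lov\'asz, ``Factoring polynomials with rational coefficients,'' \emph{Math. Ann.}, vol.~261, 1982.

\bibitem{LTV21} G.~V. Livshyts, K.~Tikhomirov, and R.~Vershynin, ``The smallest singular value of inhomogeneous square random matrices,'' \emph{Ann. Probab.}, vol.~49, 2021.

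\bibitem{GSV05} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.

\bibitem{Vershynin18} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Odlyzko88} A.~M. Odlyzko, ``On subspaces spanned by random selections of $\pm1$ vectors,'' \emph{J. Combin. Theory Ser. A}, vol.~47, 1988.

\end{thebibliography}

\end{document}
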